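\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}
\title{Almost All Secure Index Coding Problems Are Feasible: Sharp Thresholds and a Local Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with security constraints on receivers, each receiver must decode its own message and learn nothing about any single prohibited message. No keys are shared, so a valid code may fail to exist at any rate. We settle this feasibility question for random problems of every density, in the most demanding case where all interfering messages are prohibited. Let each of $n$ receivers know each other message independently with probability $p=p(n)$. With probability tending to one, the problem is feasible if and only if every receiver knows at least two messages and no receiver has exactly one interfering message. This gives two sharp thresholds, where $np$ or $n(1-p)$ equals $\ln n+\ln\ln n$. For fixed $p\in(0,1)$, there is with high probability a secure code of length $(1+o(1))n\ln(1/p)/\ln n$. This is optimal up to a constant factor among scalar linear codes, even non-secure ones. We also prove a deterministic criterion: nearly regular problems whose receivers and messages have small pairwise overlaps are always feasible. The proofs rest on two linear coding schemes, one of which deforms a degenerate solution along an algebraic variety.
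\end{abstract}

\section{Introduction}\label{sec:intro}

In the index coding problem of Birk and Kol \cite{bk}, a server uses one noiseless broadcast to serve several receivers, each of which wants one message and already holds some others. The length of the best scalar linear code is the minrank of the side information graph \cite{bbjk}. Its order of growth on random graphs was found in \cite{grw,abgmm}.

Dau, Skachek, and Chee \cite{dsc} added security requirements, and codes secure against an outside eavesdropper were studied further in \cite{ong,lvks}. We consider the version in which the receivers are themselves the adversaries: each must learn nothing about any single message on its prohibited list. This version also goes back to \cite{dsc}. It was developed by Narayanan et al.\ \cite[Section VIII]{private} and by Liu, Sadeghi, Aboutorab, and Sharififar \cite{lsas}.

The first question here is whether a valid code exists at all. The messages must serve as keys for one another, and sending more symbols does not make them easier to hide. One obstruction is immediate. If receiver $i$, after decoding, holds all the side information of receiver $j$, then it can decode message $j$. Liu et al.\ derived further necessary conditions from a polymatroidal bound \cite[Theorems 3 and 5]{lsas}. In the other direction, a sufficient condition appears in \cite{private}, and another follows from the secure fractional local partial clique covering (S-FLPCC) scheme of \cite{lsas}. These works leave open whether a typical problem is feasible, and how close the necessary conditions are to being sufficient.

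We show that for random problems the immediate obstruction is the only one. Our results concern the case where all interfering messages are prohibited, so the codes we construct are also valid for any shorter lists. The contributions are the following.
\begin{enumerate}
\item We give two secure linear coding schemes (Theorems \ref{thm:mask} and \ref{thm:deform}). The first masks the sum sent to a clique with messages that the whole clique knows. The second needs no cliques.
\item We prove that every nearly regular problem with small pairwise overlaps is feasible (Theorem \ref{thm:local}). We also prove that any problem becomes feasible with high probability once a fixed positive fraction of its side information pattern is redrawn at random (Theorem \ref{thm:perturb}).
\item We characterize feasibility for random side information graphs of every density (Theorem \ref{thm:main}). If each receiver instead holds a random set of fixed size, a large enough constant size suffices (Theorem \ref{thm:fixed}).
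\item We show that on random problems of fixed density, security increases the optimal scalar linear length by at most a constant factor (Theorem \ref{thm:rate}). On the same problems, the S-FLPCC scheme has symmetric rate zero (Proposition \ref{prop:flpcc}).
\end{enumerate}

Section \ref{sec:model} sets up the model, and Section \ref{sec:schemes} presents the schemes. Section \ref{sec:sufficient} derives sufficient conditions from them. Section \ref{sec:random} treats random problems, and Section \ref{sec:conclusion} lists open questions.

We write $[n]=\{1,\dots,n\}$ and $e_s$ for a unit vector. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$. We use the Chernoff bound, the bounded differences inequality, and the Lov\'asz local lemma in their standard forms \cite{as}.

\section{System Model}\label{sec:model}

We follow \cite{lsas}. The messages $X_1,\dots,X_n$ are independent, and $X_i$ is uniform on $\{0,1\}^{t_i}$. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$. Put
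\[
C_i=A_i\cup\{i\},\qquad B_i=[n]\setminus C_i .
\]
The messages in $B_i$ are \emph{interfering} at receiver $i$. Throughout the paper, all of them are prohibited.

The server broadcasts a function $Y$ of the messages. The code is \emph{secure} if, for all $i\in[n]$ and $j\in B_i$,
\begin{equation}
H(X_i|Y,X_{A_i})=0,\qquad I(X_j;Y|X_{A_i})=0. \label{eq:secure}
\end{equation}
The problem is \emph{feasible} if it has a secure code with every $t_i\ge1$.

Call $(i,j)$ a \emph{nested pair} if $j\in B_i$ and $A_j\subseteq C_i$. Receiver $i$ can then run the decoder of receiver $j$, so the problem is infeasible (see \cite{private} and \cite[Remark 2]{lsas}).

A \emph{scalar linear code of length $r$} treats each message as an element of a finite field of characteristic two, and sends $Y=\mathbf{H}X$ for an $r\times n$ matrix $\mathbf H$. If it is secure, the broadcast rate satisfies $\beta\le r$. We use the following standard criterion (cf.\ \cite{dsc,private}).

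\begin{lemma}\label{lem:linear}
The code $\mathbf H$ is secure if, for every $i$,
\begin{enumerate}
\item its row space contains a vector that vanishes on $B_i$ and is nonzero at $i$, and
\item for each $j\in B_i$, its kernel contains a vector that vanishes on $C_i$ and is nonzero at $j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first vector gives receiver $i$ an equation whose only unknown is $X_i$. Adding multiples of the second vector to $X$ leaves $(Y,X_{A_i})$ unchanged and moves $X_j$ through all its values.
\end{IEEEproof}

In the random problem $\G(n,p)$, the events $j\in A_i$, for $i\ne j$, are independent and have probability $p$. In this model we write $q=1-p$. The choice $p=1/2$ is the uniform distribution on side information graphs.

\section{Two Secure Linear Coding Schemes}\label{sec:schemes}

\subsection{Masked Clique Covering}

Clique covering sends the sum of the messages of each clique. This reveals a message to any outsider who knows the rest of that clique. Following the idea of using side information as keys \cite{dsc,ong}, we add to each sum further messages known to all members of the clique.

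\begin{theorem}\label{thm:mask}
Let $J_1,\dots,J_r$ partition $[n]$, and let
\[
J_c\subseteq M_c\subseteq\bigcap_{i\in J_c}C_i,\qquad c\in[r].
\]
Suppose that each message lies in at most $\Delta$ of the sets $M_c$, and that $|M_c\cap B_i|>\Delta$ whenever $i\notin J_c$. Then there is a secure scalar linear code of length $r$ over any finite field of characteristic two with more than $n^3$ elements.
\end{theorem}
\begin{IEEEproof}
Let row $c$ of $\mathbf H$ have distinct indeterminates in the columns $M_c$ and zeros elsewhere. Fix $i\in J_b$ and $j\in B_i$, and consider the submatrix with rows $[r]\setminus\{b\}$ and columns $B_i\setminus\{j\}$. Each of its rows has at least $\Delta$ indeterminates, and each column has at most $\Delta$. By Hall's theorem, some minor of order $r-1$ is a nonzero polynomial.

Multiply one such minor for each pair $(i,j)$ by all the entries $\mathbf H_{b,i}$ with $i\in J_b$. The product has degree at most $n^3$, so some assignment of field elements makes it nonzero.

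Row $b$ now gives the first condition of Lemma \ref{lem:linear}. The columns $B_i\setminus\{j\}$ span all vectors that vanish in coordinate $b$. Column $j$ is such a vector, which gives the second condition.
\end{IEEEproof}

\subsection{Coding by Deformation}

Sparse problems have too few cliques for Theorem \ref{thm:mask}. We therefore view Lemma \ref{lem:linear} as a system of bilinear equations, together with the requirement that certain quantities be nonzero. We start from a simple solution of the equations, which need not be a secure code, and show that it can be deformed into one. The use of a Jacobian rank at one special point is borrowed from rigidity theory \cite{ar} and from work on the feasibility of interference alignment \cite{rll,bct}.

The scheme has two dual forms:
\begin{align*}
\text{(A)}\quad &S_i=C_i,\quad Q_i=B_i &&\text{for all } i;\\
\text{(B)}\quad &S_i=B_i,\quad Q_i=\{i\} &&\text{for all } i.
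\end{align*}
Form (A) suits sparse side information, and form (B) suits sparse interference.

Let $\K$ be the algebraic closure of $\mathbb F_2$. Fix an integer $D\ge\max_i|S_i|$. Partition $[n]$ into a set $L$ and \emph{blocks} $F_1,\dots,F_D$, any of which may be empty. Let $U_l\subseteq\K^n$ be the space of vectors that vanish outside $S_l$ and whose entries sum to zero on every block. Thus $U_l$ contains $e_s$ for $s\in S_l\cap L$, and $e_s-e_{s'}$ for $s,s'\in S_l$ in a common block. Finally, put
\[
Z_a=\{l\in[n]:S_l\cap F_a=\emptyset\},\qquad a\in[D].
\]

\begin{theorem}\label{thm:deform}
Assume that $B_l\neq\emptyset$ and $U_l\ne0$ for all $l$. Let $\pi_{ij}$ be the map that deletes the coordinates in $S_i\cup\{j\}$. Suppose that
\begin{equation}
\dim\pi_{ij}\Big(\sum_{l\in I}U_l\Big)\ge|I| \label{eq:rado}
\end{equation}
for all $a\in[D]$, $i\in[n]$, $j\in Q_i$, and $I\subseteq Z_a\setminus\{i\}$. Then there is a secure scalar linear code. Its length is at most $n$ in form (A), and at most $D$ in form (B).
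\end{theorem}

\begin{IEEEproof}
We construct a $D\times n$ matrix $W$, with columns $w_s$, and vectors $N_1,\dots,N_n\in\K^n$ such that
\begin{gather}
WN_l=0\ \text{ and }\ \operatorname{supp}N_l=S_l,\qquad l\in[n], \label{eq:goal1}\\
w_j\notin\operatorname{span}\{w_s:s\in S_i\},\qquad i\in[n],\ j\in Q_i. \label{eq:goal2}
\end{gather}
This suffices. The entries lie in a finite subfield of $\K$. By \eqref{eq:goal2}, the row space of $W$ contains a vector that vanishes on $S_i$ and is nonzero at $j$. Lemma \ref{lem:linear} therefore applies to the matrix with rows $N_l^{\mathsf T}$ in form (A), and to $W$ in form (B).

We use three standard facts \cite{shaf}. Every component of the zero set of $b$ polynomials in affine space has codimension at most $b$. If the differentials of the polynomials are independent at a common zero, every component through that zero has codimension exactly $b$. Projection along a projective space maps closed sets to closed sets.

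\emph{Step 1: The starting point.}
Rado's theorem \cite{rado} states that one can choose independent vectors, one from each of a finite family of subspaces, if every $s$ of the subspaces span dimension at least $s$. So, by \eqref{eq:rado}, for each $(a,i,j)$ there are vectors $N_l^0\in U_l$ such that
\begin{equation}
\pi_{ij}N_l^0,\quad l\in Z_a\setminus\{i\},\quad\text{are independent.} \label{eq:indep}
\end{equation}
Each of these requirements, and each requirement $N_l^0\ne0$, defines a nonempty Zariski open subset of $\prod_lU_l$. Hence one choice meets all of them.

Choose $s_l\in S_l$ and rescale so that $N_l^0(s_l)=1$. Let $W^0$ have columns $w_s^0=e_a$ for $s\in F_a$ and $w_s^0=0$ for $s\in L$. Then $W^0N_l^0=0$ for all $l$.

\emph{Step 2: The variety.}
Consider the affine space of all $(W,N_1,\dots,N_n)$ in which $N_l$ vanishes outside $S_l$ and $N_l(s_l)=1$. Its dimension is $Dn+\delta$, where $\delta=\sum_l(|S_l|-1)$. Impose the $Dn$ equations $WN_l=0$, and let $\V$ be an irreducible component of their zero set through $z^0=(W^0,N^0)$. Then
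\begin{equation}
\dim\V\ge\delta. \label{eq:dim}
\end{equation}

A linear dependence among the differentials of the equations at $z^0$ is a family of vectors $\lambda_l\in\K^D$ with
\[
\sum_l\lambda_l^{\mathsf T}\big(dW\,N_l^0+W^0\,dN_l\big)=0.
\]
The coefficients of $dW$ give
\begin{equation}
\sum_l\lambda_l(a)N_l^0=0,\qquad a\in[D]. \label{eq:stress1}
\end{equation}
The coefficients of $dN_l$ give $\lambda_l^{\mathsf T}w_s^0=0$ for $s\in S_l\setminus\{s_l\}$. Since $W^0N_l^0=0$, this also holds for $s=s_l$. Therefore
\begin{equation}
\lambda_l(a)=0\qquad\text{whenever } l\notin Z_a. \label{eq:stress2}
\end{equation}

\emph{Step 3: The supports are full.}
Suppose that $N_i(s)$ vanishes on all of $\V$ for some $s\in S_i$. Regard the $Dn$ equations as equations on the hyperplane $N_i(s)=0$. A dependence among their differentials at $z^0$ still satisfies \eqref{eq:stress1}, and satisfies \eqref{eq:stress2} for $l\ne i$.

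Take any $j\in Q_i$ and apply $\pi_{ij}$ to \eqref{eq:stress1}. This removes $N_i^0$, so \eqref{eq:indep} gives $\lambda_l=0$ for all $l\ne i$. Then $\lambda_i=0$ too, because $N_i^0\ne0$. The differentials are thus independent, and $\dim\V\le\delta-1$. This contradicts \eqref{eq:dim}.

\emph{Step 4: There are no unwanted dependences.}
Fix $i$ and $j\in Q_i$, and put $T=(S_i\setminus\{s_i\})\cup\{j\}$, so that $|T|\le D$. Suppose that the columns $w_s$, $s\in T$, are dependent at every point of $\V$. Then
\[
\{(z,[v])\in\V\times\mathbb P(\K^T):Wv=0\}
\]
projects onto $\V$. Its finitely many irreducible components have closed images, so one of them, say $\V'$, projects onto $\V$. Hence $\dim\V'\ge\delta$, and $\V'$ contains a point $(z^0,[v^0])$.

Work in an affine chart of $\mathbb P(\K^T)$ around $[v^0]$. There are now $Dn+\delta+|T|-1$ variables and $Dn+D$ equations. A dependence among the differentials has an extra vector $\lambda\in\K^D$ for the equations $Wv=0$. It satisfies \eqref{eq:stress2} and
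\[
\sum_l\lambda_l(a)N_l^0+\lambda(a)v^0=0,\qquad a\in[D].
\]
Applying $\pi_{ij}$ gives $\lambda_l=0$ for $l\ne i$. Coordinate $s_i$ then gives $\lambda_i=0$, and finally $\lambda=0$. So the differentials are independent, and
\[
\dim\V'\le\delta+|T|-1-D<\delta,
\]
a contradiction.

Steps 3 and 4 exclude finitely many proper closed subsets of the irreducible variety $\V$. Any point outside them satisfies \eqref{eq:goal1}. At such a point $w_{s_i}$ is a combination of the other columns in $S_i$, so Step 4 also gives \eqref{eq:goal2}.
\end{IEEEproof}

\section{Sufficient Conditions for Feasibility}\label{sec:sufficient}

\subsection{A Local Condition}

A nested pair is an extreme overlap between two receivers. For nearly regular problems, the next theorem gives a partial converse.

\begin{theorem}\label{thm:local}
There is an absolute constant $c>0$ with the following property. Let $S_i=C_i$ for all $i$, or $S_i=B_i$ for all $i$. Suppose that, for some integer $k\ge2$,
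\begin{enumerate}
\item $0.9k\le|S_i|\le k$ for all $i$, and each message lies in at most $k$ of the sets $S_i$;
\item $|S_i\cap S_l|\le ck/\ln k$ for all $i\ne l$;
\item any two messages lie together in at most $ck/\ln k$ of the sets $S_i$.
\end{enumerate}
Then there is a secure scalar linear code. If $S_i=B_i$, its length is at most $k$.
\end{theorem}

\begin{IEEEproof}
Put $\mu=ck/\ln k$. The hypotheses force $\mu\ge1$, so $k$ is large when $c$ is small. They also imply that no $B_i$ is empty.

Take $D=k$ and $L=\emptyset$, and assign each message independently to a uniformly random block. Let $G_l$ be the set of elements of $S_l$ that share a block with another element of $S_l$. We claim that some assignment satisfies
\begin{align}
|G_l|&\ge0.52k&&\text{for all } l, \label{eq:loc1}\\
|\{l\in Z_a:s\in G_l\}|&\le0.255k&&\text{for all } s,a. \label{eq:loc2}
\end{align}

Write $|S_l|=xk$, where $0.9\le x\le1$. The mean of $|G_l|$ is $x(1-e^{-x})k+O(1)\ge0.53k$. Reassigning one message changes $|G_l|$ by at most $2$. So \eqref{eq:loc1} fails for a given $l$ with probability $e^{-\Omega(k)}$.

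For \eqref{eq:loc2}, condition on the block of $s$. If it is $F_a$, the count is zero. Otherwise each $l$ with $s\in S_l$ is counted with probability
\[
(1-1/k)^{xk-1}-(1-2/k)^{xk-1}\le0.251,
\]
since $e^{-x}-e^{-2x}\le1/4$. The count is a sum of at most $k$ indicators, and each remaining message affects at most $\mu$ of them. By \cite{glss}, such a sum exceeds its mean by $\varepsilon k$ with probability at most $\exp(-2\varepsilon^2k/\mu)$.

For small $c$, each failure event thus has probability at most $k^{-7}$. Each event depends on at most $k^2$ messages, and each message affects at most $k+k^3$ events. The local lemma proves the claim.

By \eqref{eq:loc1}, every $U_l$ is nonzero. To check \eqref{eq:rado}, take $I\subseteq Z_a\setminus\{i\}$. Form a graph on the messages outside $S_i\cup\{j\}$, joining two of them if they share a block and lie in a common $S_l$ with $l\in I$.

Each such $S_l$ has at most $\mu+1$ elements in $S_i\cup\{j\}$. Hence at least $0.52k-2(\mu+1)\ge0.51k$ elements of $G_l$ are non-isolated vertices. By \eqref{eq:loc2}, the graph has at least $2|I|$ non-isolated vertices, so it contains a forest with $|I|$ edges. The vectors $e_s-e_{s'}$ of these edges are independent, lie in $\sum_{l\in I}U_l$, and vanish on $S_i\cup\{j\}$. Theorem \ref{thm:deform} now applies.
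\end{IEEEproof}

\begin{example}
Let the side information graph be undirected and $d$-regular, with girth at least five. With $k=d+1$, all overlaps in Theorem \ref{thm:local} are at most $2$. So the problem is feasible once $d$ exceeds an absolute constant. Yet no clique sum can be sent securely. The cliques are vertices and edges, and the sum over an edge reveals one end to the other neighbors of the other end.
\end{example}

\subsection{Randomly Perturbed Problems}

In this subsection $p,q>0$ and $p+q\le1$. Each ordered pair $(i,j)$ with $i\ne j$ is independently marked \emph{known} with probability $p$, marked \emph{unknown} with probability $q$, or left unmarked. A \emph{completion} is any problem with $j\in A_i$ for the known pairs and $j\in B_i$ for the unknown pairs. The unmarked pairs may be decided by an adversary who sees all the marks.

A \emph{clique} is a set whose ordered pairs are all marked known. Split $[n]$ into three fixed \emph{parts} whose sizes differ by at most one.

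\begin{lemma}\label{lem:cliques}
Condition on the marks inside the parts. Suppose that the parts are partitioned into a total of $r\le nq/200$ cliques of size at most $k$, where $nqp^k\ge200\ln n$. Then whp every completion has a secure scalar linear code of length $r$.
\end{lemma}
\begin{IEEEproof}
Let $J_1,\dots,J_r$ be the cliques, and put $\theta=200\ln n/(nq)\le p^k$. Start with $M_c=J_c$. For each $j$ outside the part of $J_c$ such that $(i,j)$ is marked known for all $i\in J_c$, add $j$ to $M_c$ with probability $\theta/p^{|J_c|}$.

A fixed message is thus added to the sets $M_c$ of other parts independently, each time with probability $\theta$. Since $r\theta\le\ln n$, whp every message lies in at most $10\ln n+1$ sets.

Now fix $c$ and $i\notin J_c$. Some part contains neither $i$ nor $J_c$. For each $j$ in that part, independently, the probability that $j\in M_c$ and $(i,j)$ is marked unknown is $\theta q$. The number of such $j$ has mean at least $50\ln n$, so it exceeds $20\ln n$ except with probability at most $n^{-9}$. A union bound and Theorem \ref{thm:mask} finish the proof.
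\end{IEEEproof}

\begin{theorem}\label{thm:perturb}
Let $p\le1/2$ and $k=\lfloor\ln n/(4\ln(1/p))\rfloor$, and suppose that $kq\ge250$. Then whp every completion has a secure scalar linear code of length at most $(1+o(1))n/k$.
\end{theorem}
\begin{IEEEproof}
Within a part, scan the unused receivers and accept each one that forms a clique with those already accepted. Stop when $k$ are accepted. Each receiver is accepted with conditional probability at least $p^{2k}\ge n^{-1/2}$, and $k\le\ln n$. So if at least $n^{3/4}$ receivers are unused, the scan fails with probability $\exp(-\Omega(n^{1/4}))$.

The scan reveals only pairs with an end in the new clique, so it can be repeated on the remaining receivers. When fewer than $n^{3/4}$ remain in a part, make them singletons. Whp this gives $r\le n/k+3n^{3/4}=(1+o(1))n/k$ cliques. For large $n$ we have $r\le nq/200$ and $nqp^k\ge200\ln n$, so Lemma \ref{lem:cliques} applies.
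\end{IEEEproof}

\begin{remark}
Fix $\varepsilon\in(0,1/2]$ and take any sequence of problems. Redraw each entry of the side information pattern, with probability $2\varepsilon$, by a fair coin. By Theorem \ref{thm:perturb} with $p=q=\varepsilon$, the resulting problem is whp feasible, with $\beta=O(n\ln(1/\varepsilon)/\ln n)$.
\end{remark}

\subsection{Sparse Random Sets of Unequal Sizes}

Near the thresholds, the relevant sets range in size from two to order $\ln n$, and Theorem \ref{thm:local} does not apply. We handle this case by placing the elements of the small sets in $L$.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $d_0$ with the following property. Let $d_0\le d=o(n)$, and let $d_1,\dots,d_n$ be integers in $[2,3d]$. Call $l$ \emph{light} if $d_l<d/100$, and \emph{heavy} otherwise. Suppose that at most $n^{1/5}$ indices are light, and that none is light if $d>2\ln n$. Let the sets $T_l$ be independent and uniform among the $d_l$-subsets of $[n]\setminus\{l\}$.

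Then whp the problem with $A_l=T_l$ and the problem with $B_l=T_l$ both have secure scalar linear codes. The second code has length at most $\lceil4d\rceil$.
\end{lemma}

\begin{IEEEproof}
Put $\eta=10^{-6}$, $D=\lceil4d\rceil$, and $m=\lfloor n/(100D)\rfloor$. Then $m\to\infty$, and $n/(500d)\le m\le\eta n$ when $d_0$ and $n$ are large. Fix disjoint sets $F_1^0,\dots,F_D^0$ of size $m$. Let $\hat T_l=T_l\cup\{l\}$, and let $\Lambda$ be the union of the light sets $\hat T_l$, so that $|\Lambda|\le n^{1/4}$. We first show that six properties hold whp.

\emph{(P1) The light sets $\hat T_l$ are disjoint, and each heavy $\hat T_l$ has at most one element in $\Lambda$.}

We may assume $d\le2\ln n$. Two given light sets meet with probability $O(d^2/n)$. Given the light sets, the expected number of heavy sets that violate (P1) is
\[
O\big(n(d|\Lambda|/n)^2+|\Lambda|\cdot d|\Lambda|/n\big)=o(1).
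\]

\emph{(P2) If $|I|\le\eta n/d$, then}
\[
\sum_{l\in I}|\hat T_l|-\Big|\bigcup_{l\in I}\hat T_l\Big|\le\frac{d|I|}{1000}.
\]

Let $s=|I|$ and $u=ds/n\le\eta$. List the elements of $I$, and then draw the elements of the sets $T_l$ one at a time. Each of the at most $3ds$ draws repeats a listed element with conditional probability at most $5u$. So the probability that some $I$ of size $s$ fails is at most
\[
(ed/u)^s\,(5\cdot10^4u)^{ds/1000}\le u^s
\]
for large $d_0$. The sum over $s$ is at most $(d/n)\sum_ss\eta^{s-1}=o(1)$.

\emph{(P3) Any $\eta^2n$ or more heavy sets $T_l$ cover all but at most $\eta n$ messages.}

A heavy set misses a given set of more than $\eta n$ messages with probability at most $e^{-\eta d/200}$. So (P3) fails with probability at most $4^ne^{-\eta^3dn/200}=o(1)$.

\emph{(P4) Every subset $F$ of some $F_a^0$ with $|F|\ge m/2$ meets at least $3\eta n$ of the sets $T_l$.}

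For heavy $l\notin F$, the set $T_l$ meets $F$ with probability at least $1-e^{-md/(200n)}\ge1-e^{-10\eta}$. The expected number of such sets is at least $9\eta n$. So (P4) fails with probability at most $D2^me^{-2\eta n}=o(1)$.

\emph{(P5) Choose at least $\eta D$ of the sets $F_a^0$, and in each a pair of disjoint subsets of size at least $\eta m$. Say that $T_l$ links a pair if it meets both subsets. For every such choice, fewer than $n/2$ heavy sets link no pair.}

Consider a random subset of $[n]\setminus\{l\}$ that contains each element independently with probability $d/(200n)$. It can be coupled to lie in a heavy $T_l$, except with probability at most $e^{-d/600}$. It links the chosen pairs independently, each with probability at least an absolute constant $c_1>0$. So $T_l$ links no pair with probability at most $\xi=e^{-d/600}+(1-c_1)^{\eta D}$. Hence (P5) fails with probability at most $3^n2^n\xi^{n/2}$, which is $o(1)$ for large $d_0$.

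\emph{(P6) Call a heavy $l$ crowded if more than half of $T_l$ lies in $\bigcup_aF_a^0$. The union $\Lambda'$ of all light or crowded sets $\hat T_l$ has at most $m/2$ elements.}

The heavy indices are crowded independently, each with probability at most $2^{d_l}99^{-d_l/2}\le e^{-d/100}$. By Chebyshev's inequality, their number exceeds $m/(4D)\ge n/(10^4d^2)$ with probability $O(d^4e^{-d/100}/n)=o(1)$. Each $\hat T_l$ has at most $D$ elements, and $|\Lambda|\le m/4$. This gives (P6).

Now assume (P1)--(P6). Put $F_a=F_a^0\setminus\Lambda'$, and let $L$ consist of all other messages. Then $|L|\ge0.99n$ and $\Lambda\subseteq L$. Each heavy $T_l$ has at least $d/200$ elements in $L$. In particular, every $U_l$ is nonzero.

For the problem $A_l=T_l$ we use form (A), where $S_l=\hat T_l$ and the deleted set is $\hat T_i\cup\{j\}$. For the problem $B_l=T_l$ we use form (B), where $S_l=T_l$ and the deleted set is $\hat T_i$. Take a nonempty $I\subseteq Z_a\setminus\{i\}$, with $s_0$ light and $s$ heavy indices. We verify \eqref{eq:rado}.

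\emph{Case $s<n/2$.}
We claim that if $s\ge1$, the heavy sets $T_l$, $l\in I$, cover at least $s+1$ elements of $L\setminus(\Lambda\cup\hat T_i)$.

If $s\le\eta n/d-1$, apply (P2) to these indices together with $i$. Using also (P1), the number of covered elements is at least
\[
\frac{sd}{200}-\frac{(s+1)d}{1000}-s\ge\frac{sd}{500}\ge s+1.
\]
If $\eta n/d-1<s<\eta^2n$, apply this bound to $\lfloor\eta n/d\rfloor-1$ of the indices. It gives at least $\eta n/1000\ge s+1$ elements. If $s\ge\eta^2n$, then (P3) gives at least $0.99n-\eta n-|\Lambda|-D\ge s+1$ elements. This proves the claim.

By (P1), the light sets $S_l$, $l\in I$, cover at least $2s_0$ elements of $\Lambda\setminus\hat T_i$ in form (A), and at least $s_0$ in form (B). Form (A) deletes just one further coordinate. In both forms, therefore, $\sum_{l\in I}U_l$ contains at least $s_0+s$ unit vectors on undeleted coordinates.

\emph{Case $s\ge n/2$.}
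In each block, join two messages if they lie in a common $T_l$ with $l\in I$. Call the block \emph{split} if its components can be divided into two groups with at least $\eta m$ vertices each. By (P5), fewer than $\eta D$ blocks are split.

Each block has at least $m/2\ge3\eta m$ elements. So a block $F_b$ that is not split has a component with more than $|F_b|-\eta m$ vertices. It contributes at least $|F_b|-\eta m-1$ independent vectors $e_u-e_{u'}$. By (P3), there are also at least $|L|-\eta n$ unit vectors in $L$. Hence
\[
\dim\sum_{l\in I}U_l\ge n-\eta n-2\eta Dm-D.
\]
After at most $D$ coordinates are deleted, the dimension is still at least $(1-2\eta)n$. On the other hand, (P4) gives $|I|\le|Z_a|\le(1-3\eta)n$.

Thus \eqref{eq:rado} holds in both cases, and Theorem \ref{thm:deform} applies.
\end{IEEEproof}

\section{Feasibility and Broadcast Rate of Random Problems}\label{sec:random}

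\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{thm:main}
Let $p=p(n)\in[0,1]$ be arbitrary. Whp the following statements about $\G(n,p)$ are all true or all false:
\begin{enumerate}
\item[(a)] the problem has a secure scalar linear code;
\item[(b)] the problem is feasible;
\item[(c)] there is no nested pair;
\item[(d)] $|A_i|\ge2$ and $|B_i|\ne1$ for every $i$.
\end{enumerate}
In particular, if $np$ or $nq$ equals $\ln n+\ln\ln n+x$ for a fixed real $x$, the probability of feasibility tends to $\exp(-e^{-x})$. It tends to $1$ if $\min(np,nq)-\ln n-\ln\ln n\to\infty$.
\end{theorem}

\begin{IEEEproof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) always hold. It remains to show that (c)$\Rightarrow$(d) and (d)$\Rightarrow$(a) hold whp. By passing to subsequences, we may assume that $p$ converges and stays within one of the cases below.

\emph{(c)$\Rightarrow$(d).}
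If $B_i=\{j\}$, then $(i,j)$ is nested. If $np\ge2\ln n$, then whp every $|A_j|$ is at least $2$. So assume $np<2\ln n$.

Whp every message is interfering at some receiver, so an empty $A_j$ yields a nested pair. If $np\le\frac12\ln n$, an empty $A_j$ exists whp. Otherwise, the expected number of pairs with $A_j=\{i\}$ and $j\in A_i$ is at most $n^2p^2(1-p)^{n-2}=o(1)$. So whp $A_j=\{i\}$ implies that $(i,j)$ is nested.

\emph{(d)$\Rightarrow$(a).}
Suppose that $p\to\rho\in(0,1)$, and put $\varepsilon=\frac12\min(\rho,1-\rho)$. Take independent uniform variables $\zeta_{ij}\in[0,1]$, and let $j\in A_i$ when $\zeta_{ij}<p$. Mark $(i,j)$ known if $\zeta_{ij}<\varepsilon$, and unknown if $\zeta_{ij}>1-\varepsilon$. For large $n$ the problem is a completion of these marks, so Theorem \ref{thm:perturb} gives (a).

Otherwise $d=n\min(p,q)=o(n)$. Let $T_l=A_l$ if $p\to0$, and $T_l=B_l$ if $q\to0$. The sizes $|T_l|$ are independent binomial variables. Put $d_*=\ln n+\frac12\ln\ln n$.

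Suppose that $d\le d_*$. If $p\to0$, then $n\Pr(|A_1|\le1)\to\infty$, so (d) fails whp. If $q\to0$ and $n^2q\to\infty$, then $n\Pr(|B_1|=1)\sim nde^{-d}\to\infty$, and again (d) fails whp. If $n^2q$ is bounded, then whp every $|B_i|$ is at most $1$. In that case (d) forces all $B_i$ to be empty, and the sum of all messages is a secure code.

Suppose that $d\ge d_*$. Then whp no $T_l$ is empty. The Chernoff bound gives
\begin{align*}
\Pr(|T_l|>3d)&\le e^{-1.2d},\\
\Pr(|T_l|<d/100)&\le e^{-0.9d}.
\end{align*}
So whp, if (d) holds, the sizes satisfy the hypotheses of Lemma \ref{lem:sparse}. Given their sizes, the sets $T_l$ are independent and uniform, and the lemma gives (a).

Finally, if $\min(np,nq)=\ln n+\ln\ln n+x$, the receivers violate (d) independently, each with probability $(1+o(1))e^{-x}/n$. This probability is $o(1/n)$ when $x\to\infty$. The stated limits follow.
\end{IEEEproof}

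\begin{remark}
The necessary condition of \cite[Theorem 3]{lsas} detects every nested pair. By Theorem \ref{thm:main}, it is therefore whp also sufficient for $\G(n,p)$, at every density. Likewise, nonlinear codes whp do not make any further problem feasible.
\end{remark}

The logarithms in the thresholds come from a few receivers with unusually small sets. They disappear when the sizes are fixed.

\begin{theorem}\label{thm:fixed}
Let the sets $A_i$ be independent and uniform among the $d$-subsets of $[n]\setminus\{i\}$. If $d_0\le d\le n-1-d_0$, where $d_0$ is the constant of Lemma \ref{lem:sparse}, then whp there is a secure scalar linear code.
\end{theorem}
\begin{IEEEproof}
We may assume that $d/n\to\rho$. If $\rho\in\{0,1\}$, apply Lemma \ref{lem:sparse} with all sizes equal to $\min(d,n-1-d)$. Otherwise, use the variables $\zeta_{ij}$ and the marks from the previous proof, and let $A_i$ consist of the $d$ indices $j\neq i$ with the smallest $\zeta_{ij}$. Whp this problem is a completion of the marks, so Theorem \ref{thm:perturb} applies.
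\end{IEEEproof}

\subsection{The Cost of Security}

We need two known results about the undirected random graph $G(N,\sigma)$.

First, suppose that $N\sigma\to\infty$ and that $\sigma$ is bounded away from $1$. Put $\alpha=2\ln(N\sigma)/\ln(1/(1-\sigma))$. Then whp the independence number is at most $(1+o(1))\alpha$, and the chromatic number is $(1+o(1))N/\alpha$ \cite{bollobas,luczak}.

Second, the minrank of a graph is the least rank of a matrix with nonzero diagonal and with zeros at all distinct nonadjacent pairs. For any given field and $N^{-1}\le\sigma\le1-N^{-0.99}$, the minrank of $G(N,\sigma)$ is whp $\Theta(N\ln(1/\sigma)/\ln N)$ \cite{abgmm}.

\begin{theorem}\label{thm:rate}
Suppose that $np\ge2\ln n$ and $nq\ge\ln^2n$, and put
\[
\nu=\frac{n\ln(1/p)}{\ln(nq)}.
\]
Then whp the following hold for $\G(n,p)$.
\begin{enumerate}
\item There is a secure scalar linear code of length $O(\nu)$.
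\item If $p$ is bounded away from $0$ and $\ln(nq)/\ln\ln n\to\infty$, there is one of length at most $(1+o(1))\nu$. This is asymptotically the length of the best non-secure clique cover.
\item If $p$ is bounded away from $1$, every scalar linear code that lets all receivers decode, secure or not, has length $\Omega(\nu)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $p\le n^{-1/2000}$, then $\nu\ge n/2000$. Theorem \ref{thm:main} gives a code, and after dependent rows are removed its length is at most $n$. If $n^{-1/2000}\le p\le1/2$, then Theorem \ref{thm:perturb} gives length $O(\nu)$.

Now let $p$ be bounded away from $0$, and fix $\gamma>1$. Within each of the three parts, join two receivers if each knows the other's message. Keep each edge independently with probability $p^{2\gamma-2}$. The complement of the resulting graph is $G(N,\sigma)$ with $N\sim n/3$ and $\sigma=1-p^{2\gamma}=\Theta(q)$. By the first result above, whp the parts are partitioned into
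\[
r=(1+o(1))\gamma\nu=o(nq)
\]
cliques. Their largest size $k$ satisfies $p^k\ge(nq)^{-1/\gamma-o(1)}$.

Lemma \ref{lem:cliques} therefore applies if $(nq)^{1-1/\gamma-o(1)}\ge200\ln n$. This holds for $\gamma=3$, which completes part 1. Under the hypotheses of part 2 it holds for every fixed $\gamma>1$, which gives the length $(1+o(1))\nu$. The same coloring result, with $N=n$ and $\sigma=1-p^2$, shows that the clique cover number is $(1+o(1))\nu$.

For part 3, a scalar linear code of length $r$ yields a matrix of rank at most $r$ with nonzero diagonal and with zeros at all $(i,j)$ such that $j\in B_i$ \cite{bbjk}. Join two receivers if either knows the other's message. The resulting graph is $G(n,2p-p^2)$, and its minrank over $\K$ is at most $r$. Since $\ln(1/(2p-p^2))=\Theta(\ln(1/p))$, the second result above gives $r=\Omega(\nu)$.
\end{IEEEproof}

We close by showing that the masks in Theorem \ref{thm:mask} cannot be dropped. When all interfering messages are prohibited, the S-FLPCC scheme \cite[Theorem 1]{lsas} may use a set $J$ only if $J$ is a clique and $|B_i\cap J|\ne1$ for all $i\notin J$. Call such a set \emph{admissible}.

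\begin{proposition}\label{prop:flpcc}
If $nq\ge\ln n$, then whp message $1$ of $\G(n,p)$ lies in no admissible set. Hence whp the S-FLPCC scheme has symmetric rate zero.
\end{proposition}
\begin{IEEEproof}
The expected number of admissible sets of size $k$ is
\[
E_k=\binom nkp^{k(k-1)}\big(1-kqp^{k-1}\big)^{n-k}.
\]
The probability in question is at most $\sum_k(k/n)E_k$. It thus suffices to show that $E_k=O(2^{-k})$ uniformly in $k$.

For $k>n/2$, this follows from $E_k\le2^ne^{-qk(k-1)}$. For $k\le n/2$, put $y=np^{k-1}/k$. Then
\[
E_k\le\big(ey\,e^{-kqy/2}\big)^k\le\big(2/(kq)\big)^k,
\]
which settles the cases $kq\ge4$ and $q\ge1/2$.

In the remaining case put $d=nq$, and use
\[
E_k\le\Big(\frac{en}{k}\exp\big(-d(1-k/n)p^{k-1}\big)\Big)^k.
\]
If $k\le n/d^2$, then $d(1-k/n)p^{k-1}\ge d-2$, so $E_k\le(e^3/k)^k$. Otherwise $n/k<d^2$ and $p^{k-1}\ge e^{-8}$, so $E_k\le\big(ed^2\exp(-e^{-8}d/2)\big)^k$. Both bounds are $O(2^{-k})$.
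\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

When all interfering messages are prohibited, feasibility of $\G(n,p)$ is whp decided by the sizes of the side information sets alone. At any fixed density in $(0,1)$, security costs at most a constant factor in scalar linear length. Outside the random setting, near regularity and small overlaps guarantee feasibility.

Several questions remain open. Our lower bound covers only scalar linear codes, so we have not determined the cost of security for vector linear or nonlinear codes. Theorem \ref{thm:deform} is an existence result, and we give neither a bound on its field size nor an efficient construction. The constant $d_0$ in our proof is very large, and its best value is unknown. Finally, it would be interesting to know whether the overlaps in Theorem \ref{thm:local} can be raised to a constant fraction of $k$.

\end{document}
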